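\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lift}[1]{\overline{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Backward-Stable Simulation of Hamiltonian Mean-Field Dynamics\\ from Polynomially Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
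In \emph{Online Nonlinear Evolution}, we hold copies of an unknown pure state, an adversary adaptively chooses $m$ nonlinear gates, and after each gate we must hand over a copy of the current state. A gate runs a mean-field Schr\"odinger equation, with a bounded interaction among $k$ copies, for unit time. This is the analogue of Online Shadow Tomography in which expectation values are fed back into the state coherently. Because the gates can be chaotic, following the exact trajectory takes $2^{\Omega(m)}$ copies. We show that for permutation-symmetric interactions,
\[
\calO\Bigl(\frac{m^4}{\eps^2}+km\Bigr)
\]
copies suffice to follow, up to a small constant statistical distance, a random trajectory whose one-step errors sum to at most $\eps$. This is the \emph{backward error} guarantee of numerical analysis. The bound is independent of the dimension and assumes nothing about stability. The protocol is time-efficient given circuits for the interactions.

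Without symmetry, the same guarantee requires $2^{\Omega(m)}$ copies. We also obtain a polynomial-time, backward-stable quantum solver for quadratic differential equations of exponential size. It needs a non-expanding linear part, a norm bound on the quadratic part, and bounded approximate solutions, but no dissipation.

The proof measures damage by Pickl's counting functional, taken around a center that is repeatedly relocated by hypothetical measurements of discarded copies.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how long copies of an unknown state remain useful when they are made to control their own evolution. In Online Shadow Tomography, each adaptive use of the copies produces one number, and Chen, O'Donnell, Pelecanos, and Wright~\cite{COPW26} showed that the resulting damage adds up slowly. Here each use produces a Hamiltonian, which then acts on the same copies.

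Throughout, $\psi=\ket\psi\bra\psi$ denotes a pure state on a finite-dimensional space $\calH$, and $D$ is trace distance.

\begin{definition}[Nonlinear gates]\label{def:gate}
Let $k\ge2$. An \emph{interaction} is a Hermitian operator $V$ on $\calH^{\otimes k}$ with $\|V\|\le1/k$. It is \emph{symmetric} if it commutes with all permutations of the $k$ factors. Let $\Phi_V$ be the time-one map of
\begin{equation}\label{eq:nls}
i\frac{d}{ds}\ket\psi=H_V(\psi)\ket\psi,\qquad H_V(\psi)\triangleq\Tr_{2,\dots,k}\bigl(V\,(I\otimes\psi^{\otimes(k-1)})\bigr).
\end{equation}
A \emph{gate} is a map $G(\psi)=\Phi_V(U\psi U^\dagger)$, where $U$ is an isometry, possibly into a larger space.
\end{definition}

\noindent For symmetric $V$, Eq.~\eqref{eq:nls} is Hamilton's equation for the function $\frac1k\Tr(V\psi^{\otimes k})$. Up to scaling, every real polynomial in the entries of $\psi$ has this form. The case $k=2$ is the Hartree equation.

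If $V$ is a short sum of products of bounded observables, one can estimate the few relevant expectation values and feed them back classically. In general $H_V(\psi)$ depends on too many of them. For instance, if $V$ swaps half of the qubits of two copies, then $H_V(\psi)$ is an entire reduced density matrix.

Nonlinear gates can separate two states at distance $2^{-\Omega(m)}$ in $m$ steps, so following the exact trajectory requires exponentially many copies~\cite{AL98,CY16,BW24}. A classical integrator working to inverse-polynomial accuracy cannot follow a chaotic trajectory either. It promises instead a trajectory along which every step is nearly right. We ask for the same promise.

\begin{definition}[Online Nonlinear Evolution]\label{def:one}
A protocol is given $n$ copies of an unknown pure state $\psi_0$. In round $t=1,\dots,m$, an adversary announces a gate $G_t$, specified by $(U^{(t)},V^{(t)})$, and the protocol returns $\ell\ge1$ registers. The adversary may know $\psi_0$, keep a quantum memory, and choose its gates by measuring what it has received.

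A \emph{perturbation rule} with budget $\eps$ is a classical randomized strategy that, after seeing $G_1,\dots,G_t$, selects a pure state $\psi_t$, in such a way that always
\[
\sum_{t=1}^m D\bigl(\psi_t,G_t(\psi_{t-1})\bigr)\le\eps .
\]
The protocol has \emph{backward error} $(\eps,\delta)$ if for every $\psi_0$ there is such a rule for which no adversary can distinguish, with advantage above $\delta$, between interacting with the protocol and receiving $\psi_t^{\otimes\ell}$ in each round $t$.
\end{definition}

\noindent The known general methods are exponential even for this task. Sacrificing some copies to evolve the others multiplies the cost in every round~\cite{LO08,SGTN24}. Letting all the copies interact gives error bounds of the form $e^{\calO(m)}/n$~\cite{Pic11,KP10}, which say nothing after $\calO(\log n)$ rounds. Our main result makes the cost polynomial.

\begin{theorem}\label{thm:main}
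Let $\eps,\delta\in(0,1)$. For symmetric interactions, there is a protocol for Online Nonlinear Evolution with backward error $(\eps,\delta)$ that uses
\[
n=\calO\Bigl(\frac{m^4}{\eps^2\delta}+\frac{\ell m^4}{\delta^2}+km\Bigr)
\]
copies, regardless of the dimension. Given circuits for the $U^{(t)}$ and block encodings of the $V^{(t)}$, its running time is polynomial in $n$ and in the sizes of these circuits.
\end{theorem}

\noindent The protocol lets all its copies interact and steadily throws a few away. In physical terms, a Bose gas with bounded mean-field interactions that loses particles in this way stays close, in its few-particle marginals, to a mixture of condensates following approximate Hartree trajectories. This holds for times $o(n^{1/4})$, however unstable the trajectories are.

In computational terms, consider a uniform polynomial-size circuit of efficiently block-encoded symmetric nonlinear gates. If it decides a language with bounded error under every perturbation rule with some inverse-polynomial budget, then that language is in $\mathsf{BQP}$. Any further power of these gates depends on superpolynomial precision.

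The symmetry assumption cannot be removed.

\begin{theorem}\label{thm:lower}
Let $k=2$ and $\ell=1$, and allow interactions that change sign when the two copies are exchanged. Then any protocol for Online Nonlinear Evolution on $m+1$ qubits with backward error $(\frac1{10},\frac1{10})$ needs $n=\Omega(e^{m/32})$ copies.
\end{theorem}

\noindent Symmetric gates can nevertheless emulate many equations that are not Hamiltonian. Consider
\begin{equation}\label{eq:ode}
\dot u=F(u)\triangleq Au+B(u),\qquad B(u)_j\triangleq u^{\mathsf T}B_ju,\qquad u(0)=u_0\in\mathbb R^d,
\end{equation}
with $A$ real and the $B_j$ real symmetric. An \emph{$\eps$-solution} on $[0,T]$ is a continuous, piecewise smooth curve starting at $u_0$ with $\int_0^T\|\dot u-F(u)\|\le\eps$. Let $\ket{\widehat u}$ be the unit vector proportional to $\ket0+\sum_{j=1}^du_j\ket j$.

\begin{theorem}\label{thm:ode}
Let $T\ge1$ and $\eps,\delta\in(0,1)$. Suppose that $\|A\|\le1$, $A+A^{\mathsf T}\preceq0$, and $\sum_jB_j^2\preceq I$. Suppose also that for all $T'\le T$, every $\eps$-solution on $[0,T']$ stays in the Euclidean unit ball. Given copies of $\ket{\widehat u_0}$ and block encodings of $A$ and $\sum_j\ket j\otimes B_j$, one can prepare a state within trace distance $\delta$ of a mixture of the states $\ket{\widehat{u(T)}}$ over $\eps$-solutions $u$ on $[0,T]$. The cost is polynomial in $T$, $1/\eps$, $1/\delta$, $\log d$, and the sizes of the block encodings.
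\end{theorem}

\noindent The boundedness hypothesis holds whenever $u^{\mathsf T}B(u)=0$ for all $u$ and $\|u_0\|\le1-\eps$. The choice $A=0$ is allowed.

These results have limits. For a chaotic system, backward error determines neither the endpoint nor its distribution. The Euclidean normalization in Theorem~\ref{thm:ode} excludes extended systems in which exponentially many sites are each strongly nonlinear. We also do not claim that the exponent $4$ is optimal.

\subsection{Related work}

\paragraph{Reusing quantum data.} Our starting point is~\cite{COPW26}, which answers $m$ adaptive observables with $\calO(\sqrt m/\eps^2)$ copies. We take two ideas from it: using Pickl's functional as an \emph{energy} that records damage, and charging the probability of a bad history to the energy it carries. There the reference state is fixed and the energy grows additively. Under nonlinear gates, the energy around the exact trajectory can grow exponentially, and this is the obstacle we must overcome.

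\paragraph{Quantum algorithms for nonlinear dynamics.} The algorithms of Leyton--Osborne~\cite{LO08} and Br\"ustle--Wiebe~\cite{BW24} have cost exponential in the evolution time. Quantum dynamic programming~\cite{SGTN24} makes the depth polynomial for convergent recursions, at exponential width. Lloyd et al.~\cite{LDG20} proposed evolving all copies under one mean-field Hamiltonian, which in the symmetric case is our protocol without the discarding. Their analysis is heuristic (see~\cite{BW24}) and sets aside unstable dynamics. Carleman linearization gives polynomial cost and forward accuracy when dissipation dominates the nonlinearity~\cite{LKK21}; see~\cite{WJVD26} for a recent extension. Bravyi et al.~\cite{BBZZ26} treat stochastic nonlinear equations, in which noise is part of the model.

\paragraph{Mean-field limits and decoherence.} The counting method and its Gr\"onwall estimate are due to Pickl~\cite{Pic11,KP10}, and Lemma~\ref{lem:round} is a $k$-body version of that estimate. Near an instability, the description by a single condensate does fail at time $\log n$~\cite{VA01}. It is a long-standing idea in physics that detecting lost atoms localizes a condensate~\cite{JY96}, and that continuous observation keeps a chaotic system near a noisy classical path~\cite{BHJ00}.

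The closest rigorous results we know are those of Hern\'andez, Ranard, and Riedel~\cite{HRR23}, who prove quantum--classical correspondence beyond logarithmic times for systems with diffusion. They identify the limiting distribution, which we do not. Their bounds depend on the number of degrees of freedom, which in our setting is exponential in the number of qubits.

\paragraph{Conditioning on a few copies.} Removing correlations by conditioning on a few subsystems is standard in correlation rounding~\cite{BRS11} and in de Finetti theorems~\cite{BH13}. Lemma~\ref{lem:cool} is a dimension-free statement of this kind, tailored to the correlations that a symmetric interaction can amplify.

\section{Technical overview}

\subsection{Basic terminology}

\paragraph{Exchangeable states.} A state $\sigma$ on $N$ copies is \emph{exchangeable} if it commutes with all permutations of the copies. Its marginal on $j$ copies is $\sigma_{(j)}$. If some copies are measured and removed, the conditional state of the rest is exchangeable. We write $\avg X=\Tr(X\sigma)$ and use Cauchy--Schwarz in the form $|\avg{XY}|^2\le\avg{XX^\dagger}\avg{Y^\dagger Y}$.

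\paragraph{Distances.} We use the bound $D(\rho,\psi)\le\sqrt{1-\bra\psi\rho\ket\psi}$, which is an equality for pure $\rho$. We also use the gentle measurement lemma: conditioning on a projector of probability at least $1-\eta$ moves a state by at most $\sqrt\eta$.

\paragraph{Circuits.} Gates are announced as finite strings. A \emph{block encoding} of $M$ is a unitary circuit whose top-left block is $M/a$, for a known constant $a\ge1$. We need two results from~\cite{GSLW19}.
\begin{itemize}
\item For Hermitian $M$, one can implement $e^{-isM}$ to error $\xi$ with $\calO(|s|+\log(1/\xi))$ uses of a block encoding.
\item If $\|M\|\le1-\xi$, then $\calO(\xi^{-1}\log(1/\xi))$ uses give a circuit whose top-left block is within $\xi$ of $M$ itself. This is uniform singular value amplification.
\end{itemize}

\subsection{Energy with a moving center}

The energy of $\sigma$ around $\psi$ is the probability that a given copy is found outside $\psi$. An instability makes this grow exponentially, even when $\psi$ follows the exact trajectory. But the copies may all have moved \emph{together}, in a direction that is merely uncertain. Measuring a few copies would reveal that direction, and the energy around the updated center would be small again.

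The protocol never performs this measurement. It only discards the copies. Since measuring a discarded register has no effect on anything else, the analysis can use any measurement it likes, including one that depends on the unknown state. The successive centers form the perturbed trajectory.

\subsection{Balancing heating against cooling}

Measuring a few copies cannot remove all the energy in high dimension, and it does not have to. For a symmetric interaction, the energy changes at rate $\calO(c+\sqrt{\En q})$ (Lemma~\ref{lem:heat}). Here $\En$ is the energy, $q$ is the probability that two given copies are both outside $\psi$, and $c$ is the Euclidean norm of one particular vector of correlations. On the other hand, there is a measurement of $k-1$ copies that lowers the expected energy by $c^2/4$ (Lemma~\ref{lem:cool}).

If we discard after every interval of length $h$, the net contribution of $c$ is therefore
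\[
\calO(hc)-c^2/4\le\calO(h^2).
\]
Thus the term responsible for exponential growth adds only a fixed amount in each step.

\subsection{Charging argument}

To handle $q$, we cap the energy at $\tau=1/m^2$ and abandon any history that reaches the cap. If $q=\calO(\tau\En)$, then $\sqrt{\En q}=\calO(\En/m)$, which costs a constant factor over $m$ rounds. If $q$ is larger, then finding one copy outside $\psi$ signals a large energy on the others, and the cap removes that energy from the account. The expected capped energy stays $\calO(m^2/n)$, so the abandoned histories have total probability $\calO(m^4/n)$. Finally, Pickl's estimate, applied to one round at a time, shows that consecutive centers nearly obey the gate.

\section{Heating and cooling}

For a pure state $\psi$, let $P=\psi$ and $Q=I-P$. Subscripts indicate the copy on which an operator acts, and $\Pi=P_1\cdots P_k$. Unless stated otherwise, $V$ acts on the first $k$ copies. In this section $\sigma$ is exchangeable on $N\ge k$ copies.

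\begin{definition}[Energy and center]
Define
\[
\En_\psi[\sigma]\triangleq\avg{Q_1},\qquad q_\psi[\sigma]\triangleq\avg{Q_1Q_2},\qquad c_\psi[\sigma]\triangleq\bigl\|Q_1\,\sigma_{(k)}\ket\psi^{\otimes k}\bigr\|.
\]
The \emph{energy} of $\sigma$ is $\En[\sigma]\triangleq\min_\psi\En_\psi[\sigma]=1-\lambda_{\max}(\sigma_{(1)})$. A minimizing $\psi$ is a \emph{center} of $\sigma$.
\end{definition}

\subsection{Lifted interactions and energy}

\begin{definition}
The \emph{lift} of a symmetric interaction $V$ to $N$ copies is
\[
\lift V\triangleq\binom{N-1}{k-1}^{-1}\sum_{S\subseteq[N],\ |S|=k}V_S .
\]
\end{definition}

\begin{lemma}[Heating]\label{lem:heat}
Let $V$ be a symmetric interaction and let $f(s)=\En_\psi[e^{-is\lift V}\sigma e^{is\lift V}]$. Then $|f'|\le1/k$ and $|f''|\le2/k$ everywhere. Moreover, with all quantities evaluated at $\sigma$,
\begin{equation}\label{eq:split}
\bigl|f'(0)+2\im\avg{\Pi VQ_1}\bigr|\le\frac2k\sqrt{k\,\En_\psi\,q_\psi},
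\end{equation}
and consequently
\begin{equation}\label{eq:heat}
|f'(0)|\le\frac2k\Bigl(c_\psi+\sqrt{k\,\En_\psi\,q_\psi}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The commutator $[\lift V,Q_1]$ is the average of $[V_S,Q_1]$ over the sets $S\ni1$. Each of these acts on $k$ copies and has norm at most $2\|V\|\,\|Q-I/2\|\le1/k$. If $X$ acts on $k$ copies, then at most $k\binom{N-1}{k-1}$ sets $S$ meet them, so $\|[\lift V,X]\|\le2k\|V\|\|X\|\le2\|X\|$. This gives the bounds on $f'$ and $f''$.

By exchangeability, $f'(0)=\avg{i[V,Q_1]}=-2\im\avg{VQ_1}$. Let $\mathsf N=Q_1+\dots+Q_k$ and $\Pi^\perp=I-\Pi$. Write $\mathsf N=\Pi^\perp+\mathsf R$, so that $\mathsf R=\max(\mathsf N-1,0)$. The operators $V$, $\Pi$, and $\sigma_{(k)}$ all commute with permutations of the first $k$ copies. Hence
\[
k\,\avg{\Pi^\perp VQ_1}=\avg{\Pi^\perp V\mathsf N}=\avg{\Pi^\perp V\Pi^\perp}+\avg{\Pi^\perp V\mathsf R}.
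\]
This identity is where the symmetry of $V$ is essential. The first term on the right is real. For the second, we have $\Pi^\perp\preceq\mathsf N$ and $\mathsf R^2\preceq\mathsf N(\mathsf N-1)=\sum_{i\ne j}Q_iQ_j$, so
\[
|\avg{\Pi^\perp V\mathsf R}|\le\|V\|\sqrt{\avg{\Pi^\perp}\avg{\mathsf R^2}}\le\frac1k\sqrt{k\En_\psi\cdot k^2q_\psi}.
\]
This proves Eq.~\eqref{eq:split}. Finally, $\avg{\Pi VQ_1}=\bra\psi^{\otimes k}\,VQ_1\sigma_{(k)}\ket\psi^{\otimes k}$ has modulus at most $c_\psi/k$, which gives Eq.~\eqref{eq:heat}.
\end{proof}

\subsection{Measuring discarded copies}

\begin{lemma}[Cooling]\label{lem:cool}
For every pure $\psi$ and every $\tau>0$, there is a finite POVM on $k-1$ copies with the following property. If outcome $y$ has probability $p_y$ and leaves the other copies in the state $\sigma_y$, then
\[
\sum_yp_y\min(\En[\sigma_y],\tau)\le\En_\psi[\sigma]-g,\qquad\text{for}\qquad g\triangleq\max\Bigl(\frac{c_\psi[\sigma]^2}4,\ q_\psi[\sigma]-\tau\En_\psi[\sigma]\Bigr).
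\]
\end{lemma}

\begin{proof}
We measure copies $2,\dots,k$ and give one POVM for each term of the maximum.

For the second term, measure $(P,Q)$ on copy $2$. The outcome $Q$ has probability $\En_\psi$, so it contributes at most $\tau\En_\psi$. The outcome $P$ contributes at most $\avg{Q_1P_2}=\En_\psi-q_\psi$.

For the first term, let $\rho$ be any one-copy state and let $a=\bra\psi\rho\ket\psi$. Then
\[
a^2+\|Q\rho\ket\psi\|^2=\bra\psi\rho^2\ket\psi\le a\,\lambda_{\max}(\rho),
\]
so $\|Q\rho\ket\psi\|^2\le\lambda_{\max}(\rho)-a$. Apply this to the one-copy marginals $\rho_y$ of the $\sigma_y$, whose average is $\sigma_{(1)}$. By Jensen's inequality, every POVM satisfies
\begin{equation}\label{eq:jensen}
\sum_yp_y\En[\sigma_y]\le\En_\psi[\sigma]-\Bigl(\sum_yp_y\|Q\rho_y\ket\psi\|\Bigr)^2 .
\end{equation}
It remains to make the last sum at least $c/2$, where $c=c_\psi[\sigma]$ may be assumed positive.

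Let $\ket\Psi=\ket\psi^{\otimes(k-1)}$ and take a Schmidt decomposition
\[
Q_1\sigma_{(k)}\ket\psi\ket\Psi=c\sum_a\ket{u_a}\ket{e_a}.
\]
Here the $\ket{e_a}$ form an orthonormal basis of $\calH^{\otimes(k-1)}$. The vectors $\ket{u_a}$, some of which may be zero, are orthogonal to each other and to $\ket\psi$, and $\sum_a\|u_a\|^2=1$. For independent uniform $\theta_a\in\{\pm1,\pm i\}$, define
\[
\ket{v_\theta}=\ket\Psi+\sum_a\theta_a\ket{e_a},\qquad\ket{u_\theta}=\sum_a\overline{\theta_a}\,\ket{u_a}.
\]
We have $\EE\,\ket{v_\theta}\bra{v_\theta}=\Psi+I\preceq2I$. So the operators $\frac12\Pr[\theta]\,\ket{v_\theta}\bra{v_\theta}$, together with one more effect, form a POVM. Since $\ket{u_\theta}$ is a unit vector orthogonal to $\ket\psi$,
\[
\sum_yp_y\|Q\rho_y\ket\psi\|\ge\Bigl|\sum_\theta p_\theta\bra{u_\theta}\rho_\theta\ket\psi\Bigr|=\frac12\Bigl|\EE\,\bra{u_\theta}\bra{v_\theta}\,\sigma_{(k)}\,\ket\psi\ket{v_\theta}\Bigr|.
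\]
Expanding the right side gives monomials of the forms $\theta_a$, $\theta_a\overline{\theta_b}$, $\theta_a\theta_{b'}$, and $\theta_a\overline{\theta_b}\theta_{b'}$. Only $\theta_a\overline{\theta_a}$ has nonzero mean. The expectation therefore equals $\sum_a\bra{u_a}\bra{e_a}\sigma_{(k)}\ket\psi\ket\Psi=c$, and Eq.~\eqref{eq:jensen} completes the proof.
\end{proof}

\section{Polynomial rate for symmetric gates}

This section proves Theorem~\ref{thm:main}.

\subsection{Description of protocol}

Assume $n\ge4m\max(k,\ell)$, and set $r=\lfloor n/(4km)\rfloor$, so that $r\ge n/(8km)$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{InteractAndDiscard}}
\For{$t=1,\dots,m$}{
Receive $(U^{(t)},V^{(t)})$ and apply $U^{(t)}$ to every remaining copy.\;
\For{$j=1,\dots,r$}{
Apply $\exp(-i\lift V/r)$, where $\lift V$ is the lift of $V^{(t)}$ to the remaining copies.\;
Discard $k-1$ copies.\;
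}
Hand $\ell$ copies to the adversary.\;
}
\end{algorithm}

\noindent We call one pass through the inner loop a \emph{step}. At most $m(rk+\ell)\le n/2$ copies are ever removed, so at least $n/2\ge2k$ always remain. The analysis rests on one estimate for a step and one for a round.

\begin{lemma}\label{lem:step}
Let $\sigma$ be exchangeable on at least $k$ copies, and let $0<\tau\le1$. Apply one step to $\sigma$. There is a finite POVM on the discarded copies whose conditional states $\sigma_y$ satisfy
\[
\sum_yp_y\min(\En[\sigma_y],\tau)\le\Bigl(1+\frac{2\sqrt\tau}r\Bigr)\En[\sigma]+\frac9{kr^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $\sigma'$ result from an exchangeable $\sigma$ by $r$ steps with the interaction $V$, with no conditioning and with at least $n/2$ copies present throughout. For every pure $\psi$,
\[
\En_{\Phi_V(\psi)}[\sigma']\le e^6\Bigl(\En_\psi[\sigma]+\frac2n\Bigr).
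\]
\end{lemma}

\noindent The proofs are in Sections~\ref{sec:step} and~\ref{sec:round}. We first deduce the theorem.

\subsection{Large errors are unlikely}

Fix $\psi_0$ and set $\tau=1/m^2$. We define a classical process, the \emph{tracker}, which stores a description of an exchangeable state $\sigma$, initially $\psi_0^{\otimes n}$. In round $t$ it acts as follows.
\begin{itemize}
\item It applies $U^{(t)}$ to each copy in its description.
\item In each of the $r$ steps, it samples $y$ with the probability $p_y$ from Lemma~\ref{lem:step} and replaces $\sigma$ by $\sigma_y$. If now $\En[\sigma]\ge\tau$, it \emph{halts} permanently.
\item If it has not halted, it picks a center $\psi_t$ of $\sigma$ and traces $\ell$ copies out of $\sigma$. The adversary is given $\psi_t^{\otimes\ell}$.
\end{itemize}
All choices of POVMs and centers are fixed functions of the history. Let $\En_t$ be the energy at the end of round $t$, and let $\Delta_t=D(\psi_t,G_t(\psi_{t-1}))$. Both are defined to be $0$ if the tracker has halted by then, and $\En_0=0$.

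\begin{lemma}\label{lem:tracker}
Against every adversary, and for every $t$,
\[
\Pr[\text{halt}]\le\frac{600m^4}n,\qquad\EE\,\En_t\le\frac{600m^2}n,\qquad\EE\Bigl(\sum_{s=1}^m\Delta_s\Bigr)^2=\calO\Bigl(\frac{m^4}n\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the energy after $j$ steps in total, with $Z_j=\tau$ if the tracker has halted by then. Isometries and partial traces do not change the energy. So Lemma~\ref{lem:step} gives
\[
\EE Z_{j+1}\le\Bigl(1+\frac2{rm}\Bigr)\EE Z_j+\frac9{kr^2}.
\]
Since $Z_0=0$, for all $j\le rm$ we get
\[
\EE Z_j\le e^2\cdot\frac{9m}{kr}\le\frac{600m^2}n .
\]
The first two claims follow because $\tau\Pr[\text{halt}]\le\EE Z_{rm}$ and $\En_t\le Z_{rt}$.

For the third, condition on a history that reaches round $t$ without halting, and on $G_t$. Let $\phi=G_t(\psi_{t-1})$. If the tracker completes the $r$ steps in the state $\sigma$, then
\[
\Delta_t\le D(\psi_t,\sigma_{(1)})+D(\sigma_{(1)},\phi)\le\sqrt{\En[\sigma]}+\sqrt{\En_\phi[\sigma]}\le2\sqrt{\En_\phi[\sigma]}.
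\]
Imagine that the branches which halt finish the round without further measurements. The average over all branches is then the unconditioned state of Lemma~\ref{lem:round}. As $\En_\phi$ is linear and nonnegative, the conditional expectation of $\Delta_t^2$ is at most $4e^6(\En_{t-1}+2/n)$. Hence $\EE\Delta_t^2=\calO(m^2/n)$, and we conclude using $(\sum_t\Delta_t)^2\le m\sum_t\Delta_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The perturbation rule selects the tracker's states $\psi_t$ until the first round in which the tracker halts or $\sum_{s\le t}\Delta_s>\eps$. From that round on, it applies the gates exactly. It respects the budget, and it depends on the adversary only through the gates announced so far.

For $0\le j\le m$, let $\mathsf H_j$ be the real interaction with two changes, made in rounds $1,\dots,j$ for as long as the tracker has not halted.
\begin{itemize}
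\item The discarded copies are measured with the tracker's POVMs, and the outcomes drive the tracker.
\item The $\ell$ outgoing registers are thrown away and replaced by $\psi_t^{\otimes\ell}$.
\end{itemize}
During these rounds the adversary receives only states prepared from classical data. By induction, conditioned on the gates and outcomes so far, the protocol's copies are in the tracker's state $\sigma$ and are uncorrelated with the adversary. In particular, the outcomes have the distribution analyzed in Lemma~\ref{lem:tracker}.

The experiment $\mathsf H_0$ is the real one. To compare $\mathsf H_{j-1}$ with $\mathsf H_j$, first add the measurements of round $j$ to $\mathsf H_{j-1}$. They act on discarded registers, so the adversary's final state is unchanged. The only remaining difference is the replacement in round $j$, on histories that have not halted.

On such a history, the outgoing registers pass the projector $\psi_j^{\otimes\ell}$ with probability at least $1-\ell\En_j$. By gentle measurement, $\sigma$ is within $\sqrt{\ell\En_j}$ of a state that the replacement leaves fixed. The replacement therefore moves $\sigma$ by at most $2\sqrt{\ell\En_j}$. Summing over $j$, the advantage in distinguishing $\mathsf H_0$ from $\mathsf H_m$ is at most
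\[
\sum_{j=1}^m2\sqrt{\ell\,\EE\En_j}=\calO\bigl(m^2\sqrt{\ell/n}\bigr).
\]
The experiment $\mathsf H_m$ agrees with the perturbation rule unless the tracker halts or $\sum_t\Delta_t>\eps$. By Lemma~\ref{lem:tracker} and Markov's inequality, this has probability $\calO(m^4/(n\eps^2))$. For the stated $n$, the total advantage is at most $\delta/2$.

For the running time, note that on $N$ copies $\frac kN\lift V$ is the average of the $V_S$. A superposition over $S$ and controlled swaps turn a block encoding of $V$ into one of this average. Each of the at most $n$ steps can thus be implemented to error $\delta/(4n)$ with $\calO(n+\log(n/\delta))$ uses of the block encoding, which keeps the total advantage below $\delta$.
\end{proof}

\begin{remark}[Mixed states and noise]
The theorem extends to a mixed input, with arbitrary one-copy channels in place of the $U^{(t)}$ and the flow $\dot\rho=-i[H_V(\rho),\rho]$ in place of Eq.~\eqref{eq:nls}. The perturbed trajectory then consists of mixed states. To see this, purify the input and dilate the channels. The protocol acts trivially on the added registers, and tracing them out can only decrease distances.
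\end{remark}

\begin{remark}[Weak loss]
The proof is unchanged if we keep $r$ fixed and start with more than $n$ copies. So the fraction of copies discarded can be arbitrarily small.
\end{remark}

\subsection{Per-step damage control: Proof of Lemma~\ref{lem:step}}\label{sec:step}

\begin{proof}
Let $h=1/r$, let $\psi$ be a center of $\sigma$, and let $\sigma'=e^{-ih\lift V}\sigma e^{ih\lift V}$. Write $\En=\En[\sigma]$ and $\En'=\En_\psi[\sigma']$. Apply Lemma~\ref{lem:cool} to $\sigma'$ and $\psi$, and let $g\ge0$ be the resulting gain. It suffices to bound $\En'-g$.

The definition of $g$ gives $c_\psi[\sigma']\le2\sqrt g$ and $q_\psi[\sigma']\le g+\tau\En'$. Since $\En'\le1$,
\[
\sqrt{k\,\En'\,q_\psi[\sigma']}\le\sqrt{kg}+\sqrt{k\tau}\,\En' .
\]
Now expand the function $f$ of Lemma~\ref{lem:heat} about the \emph{endpoint} $s=h$, and apply Eq.~\eqref{eq:heat} to $\sigma'$. This yields
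\[
\En'\le\En+h|f'(h)|+\frac{h^2}k\le\En+\frac{2h}k(2+\sqrt k)\sqrt g+2h\sqrt\tau\,\En'+\frac{h^2}k .
\]
By AM--GM and $k\ge2$, the second term on the right is at most $g+h^2(2+\sqrt k)^2/k^2\le g+6h^2/k$. The bound $|f'|\le1/k$ gives $\En'\le\En+h/k$, so the third term is at most $2h\sqrt\tau\,\En+2h^2/k$. Altogether,
\[
\En'-g\le(1+2h\sqrt\tau)\,\En+\frac{9h^2}k .\qedhere
\]
\end{proof}

\subsection{Per-round drift control: Proof of Lemma~\ref{lem:round}}\label{sec:round}

\begin{proof}
We follow Pickl's argument~\cite{Pic11}. Let $\psi(s)$ solve Eq.~\eqref{eq:nls} with $\psi(0)=\psi$. Let $\sigma(s)$ be the state of the copies after total interaction time $s\in[0,1]$, and set $f(s)=\En_{\psi(s)}[\sigma(s)]$. Discarding does not change $f$. By Gr\"onwall's inequality, it suffices to show that $f'\le6f+8/n$ between discards.

Let $P$, $Q$, and $\Pi$ refer to $\psi(s)$. Put $H=H_V(\psi(s))$, so that $\|H\|\le1/k$. The motion of $\psi(s)$ contributes $\avg{-i[H_1,Q_1]}=2\im\avg{P_1H_1Q_1}$ to $f'$. Combining this with Eq.~\eqref{eq:split} and $q_{\psi(s)}\le f$ gives
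\begin{equation}\label{eq:pickl}
f'\le2\,\bigl|\avg{\Pi VQ_1-P_1H_1Q_1}\bigr|+2f .
\end{equation}
For a set $J$ of $k-1$ copies not containing copy $1$, define
\[
P_J=\prod_{j\in J}P_j,\qquad Q_J=I-P_J,\qquad X_J=P_1P_J\,V_{\{1\}\cup J}\,Q_1Q_J .
\]
Note that $\avg{Q_J}\le kf$. For $J=\{2,\dots,k\}$ we have $P_JVP_J=H_1P_J$, and therefore
\[
\Pi VQ_1-P_1H_1Q_1=X_J-Q_J\,P_1H_1Q_1\,Q_J .
\]
The last term has expectation of modulus at most $\avg{Q_J}/k\le f$.

To bound $\avg{X_J}$, let $N\ge n/2$ be the current number of copies. Choose $b=\lfloor N/k\rfloor$ disjoint sets $J$, and let $X$ be the average of the corresponding $X_J$. By exchangeability, $\avg{X_J}=\avg X=\avg{XQ_1}$, so $|\avg{X_J}|^2\le\avg{XX^\dagger}f$. For disjoint $J$ and $J'$,
\[
X_JX_{J'}^\dagger=Q_{J'}\,X_JX_{J'}^\dagger\,Q_J,
\]
so each cross term of $XX^\dagger$ has expectation of modulus at most $k^{-2}\cdot kf$. Each diagonal term is at most $k^{-2}$. Using $kb\ge N/2\ge n/4$, we obtain
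\[
|\avg{X_J}|\le\frac1k\sqrt{f\,(kf+1/b)}\le f+\frac1{kb}\le f+\frac4n .
\]
Substituting into Eq.~\eqref{eq:pickl} gives $f'\le6f+8/n$.
\end{proof}

\section{Exponential rate without symmetry}

An antisymmetric interaction can perform postselection. The adversary uses it to steer the state toward a random region of exponentially small initial weight, about which the protocol's copies say almost nothing.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a function $f:\{\pm1\}^m\to\{0,1\}$, let
\[
\ket{\psi_0}=2^{-m/2}\sum_{y}\ket y\ket{f(y)} .
\]
Let $Z_t$ multiply $\ket y$ by $y_t$. In round $t$, the adversary draws a uniform sign $x_t$ and announces $U^{(t)}=I$ and
\[
V^{(t)}=\frac{ix_t}4\,[Z_t\otimes I,\mathrm{SWAP}].
\]
This operator is Hermitian, has norm $1/2$, and changes sign when the copies are exchanged. Its mean field is $\frac{ix_t}4[Z_t,\psi]$, so the gate multiplies $\ket\psi$ by $e^{x_tZ_t/4}$ and renormalizes. Equivalently, it multiplies by $M_{x_t}^{1/2}$ and renormalizes, where
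\[
M_\pm=\tfrac12(I\pm\beta Z_t),\qquad\beta=\tanh(1/2)>0.45 .
\]
Let $\phi_t$ be the exact trajectory. When $\phi_t$ is measured, the bits $y_j$ are independent, with mean $\beta x_j$ for $j\le t$ and mean $0$ for $j>t$.

The adversary ignores all registers but the last, which it measures in the standard basis to get $(y,b)$. It accepts if $b=f(y)$ and $y$ lies in
\[
S_x=\Bigl\{y:\sum_jx_jy_j\ge m/4\Bigr\}.
\]
By Hoeffding's inequality, $S_x$ has density at most $e^{-m/32}$, while $\phi_m$ is accepted with probability at least $1-e^{-m/50}$.

\emph{Every perturbation rule is accepted often.} The sign $x_t$ is independent of $\phi=\phi_{t-1}$ and $\psi=\psi_{t-1}$, and $\bra\phi M_\pm\ket\phi=1/2$. Since $M_++M_-=I$, Cauchy--Schwarz gives
\[
\EE_{x_t}\Tr\bigl(G_t(\phi)\,G_t(\psi)\bigr)=\sum_{\pm}\frac{|\bra\phi M_\pm\ket\psi|^2}{\bra\psi M_\pm\ket\psi}\ge\Tr(\phi\psi).
\]
This is the submartingale property of fidelity for quantum filters~\cite{Rou11}. The perturbation in round $t$ lowers the fidelity with $\phi_t$ by at most its trace distance. Hence $\EE\Tr(\phi_m\psi_m)\ge0.9$, and $\EE D(\phi_m,\psi_m)\le\sqrt{0.1}<0.32$. A protocol with backward error $(\frac1{10},\frac1{10})$ must therefore be accepted with probability at least $0.58-e^{-m/50}$, for every $f$.

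\emph{A protocol with few copies is not.} Choose $f$ uniformly and fix $x$. The last register is the output of a channel, independent of $f$, applied to $\psi_0^{\otimes n}$. Obtain $\psi_0'$ by deleting the terms with $y\in S_x$ and renormalizing. Then $D(\psi_0^{\otimes n},\psi_0'^{\otimes n})\le\sqrt{ne^{-m/32}}$. The state $\psi_0'$ is independent of the values of $f$ on $S_x$, so with that input the acceptance probability is at most $1/2$. We conclude that
\[
\sqrt{ne^{-m/32}}\ge0.08-e^{-m/50},
\]
which proves the theorem.
\end{proof}

\section{Quadratic differential equations}

This section derives Theorem~\ref{thm:ode} from Theorem~\ref{thm:main}. One symmetric gate writes $B(u)$ into an empty subspace without changing $u$. A small rotation then adds it to $u$, which completes an Euler step.

\subsection{Description of the reduction}

For complex $v$, set $B(v)_j=v^\dagger B_jv$. This vector is real, and $B(x+iy)=B(x)+B(y)$ for real $x,y$. The hypothesis on the $B_j$ gives $\sum_j|v^\dagger B_jv'|^2\le\|v\|^2\|v'\|^2$. So $\|B(v)\|\le\|v\|^2$, and $F$ is $\calO(1)$-Lipschitz on balls of constant radius.

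Choose $m$ so that the step size $h=T/m$ is $\Theta((\eps\delta)^2/T^{10})$, with a sufficiently small constant. Define scales and angles by
\[
\alpha_0=\sqrt{8Th},\qquad\tan\theta_t=2h/\alpha_t,\qquad\alpha_{t+1}=\alpha_t\cos\theta_t .
\]
Since $\alpha_{t+1}^2\ge\alpha_t^2-4h^2$, we have $4Th\le\alpha_t^2\le8Th$ for all $t\le m$.

The one-copy space is $\mathbb C\ket0\oplus\mathcal U\oplus\mathcal W\oplus\mathcal G$. Here $\mathcal U$ and $\mathcal W$ are copies of $\mathbb C^d$, the basis of $\mathcal W$ is written $\ket{w_j}$, and $\mathcal G$ collects garbage. We let $B_j$ act on $\mathcal U$ and vanish elsewhere.

\paragraph{The interaction.} Let $Y_j=i(\ket{w_j}\bra0-\ket0\bra{w_j})$ and
\[
V=\frac12\sum_j(B_j\otimes Y_j+Y_j\otimes B_j).
\]
The operator $K=\sum_jB_j\otimes\ket{w_j}\bra0$ satisfies $K^\dagger K\preceq I$ and $K^2=0$. So $\sum_jB_j\otimes Y_j=i(K-K^\dagger)$ has norm at most $1$. The two halves of $V$ act on orthogonal subspaces, so $\|V\|\le1/2$. Up to relabeling, $K$ is $\sum_j\ket j\otimes B_j$, which gives a block encoding of $V$.

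Consider a state $z\ket0+v+g$ with $v\in\mathcal U$ and $g\in\mathcal G$, and put $\gamma=\|B(v)\|/2$. The solution of Eq.~\eqref{eq:nls} starting there is
\begin{equation}\label{eq:flow}
z\cos(\gamma s)\ket0+v+g+z\,\frac{\sin(\gamma s)}{2\gamma}\sum_jB(v)_j\ket{w_j},
\end{equation}
read as a limit if $\gamma=0$. Indeed, every $Y_j$ has expectation zero along this curve. The mean field is thus the constant operator $\frac12\sum_jB(v)_jY_j$, which generates the curve.

\paragraph{The isometries.} Since $\|I+hA\|^2\le1+h^2$, the matrix $(1-h^2)(I+hA)$ has norm at most $1-h^2/2$. Singular value amplification gives a polynomial-size circuit whose top-left block is a contraction $L=I+hA+\calO(h^2)$.

Let $W_t$ be an isometry that fixes $\ket0$ and the existing garbage. It sends $(v,w)\in\mathcal U\oplus\mathcal W$ to the vector $\cos\theta_t\,Lv+\sin\theta_t\,w\in\mathcal U$ plus new garbage. To implement it, run the circuit for $L$ on $\mathcal U$ with fresh ancillas, rotate between $\mathcal U$ and $\mathcal W$, and flip a fresh ancilla on $\mathcal W$. Every component with a nonzero ancilla counts as garbage.

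\paragraph{The algorithm.} Let $\Pi_{\mathcal U}$ be the projector onto $\mathcal U$.
\begin{enumerate}
\item Apply the filter $\ket0\bra0+\alpha_0\Pi_{\mathcal U}$ to copies of $\ket{\widehat u_0}$. Each attempt succeeds with probability at least $1/2$ and yields $\ket{\chi_0}\propto\ket0+\alpha_0u_0$.
\item Run Theorem~\ref{thm:main} on these copies, with the interaction $V$, the isometries $I,W_0,\dots,W_{m-2}$, backward error $(h,\delta/4)$, and $\ell=\lceil h^{-1}\ln(4/\delta)\rceil$.
\item Apply $W_{m-1}$ and then the filter $\alpha_m\ket0\bra0+\Pi_{\mathcal U}$ to the last $\ell$ registers. Output the first success.
\end{enumerate}

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
With $\calO(n+\log(1/\delta))$ attempts, the first stage yields $n$ copies except with probability $\delta/4$. At a further cost of $\delta/4$, we may replace the protocol by its perturbation rule. Fix a trajectory of that rule, and set $\chi_t=W_{t-1}\psi_tW_{t-1}^\dagger$ for $t\ge1$. Let $\eta_t$ be the distance between $\chi_{t+1}$ and $W_t\Phi_V(\chi_t)W_t^\dagger$, so that $\sum_t\eta_t\le h$. No $\chi_t$ has a component in $\mathcal W$. We write
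\[
\ket{\chi_t}=z_t(\ket0+\alpha_tu_t)+g_t,\qquad u_t=x_t+iy_t\in\mathbb C^d,\quad g_t\in\mathcal G,
\]
and show by induction that $\|u_t\|\le2$ and $|z_t|^2\ge1/2$.

Suppose this holds through time $t$. In each step so far, Eq.~\eqref{eq:flow} applies with $\gamma=\calO(Th)$, and $|z_{s+1}|^2\ge|z_s|^2-\gamma^2-\eta_s$. Since $1-|z_0|^2\le8Th$, it follows that $1-|z_s|^2=\calO(T^3h)\le1/2$ for all $s\le t+1$.

By Eq.~\eqref{eq:flow} and the choice of $\theta_t$, the unperturbed state $W_t\Phi_V(\chi_t)W_t^\dagger$ encodes, at scale $\alpha_{t+1}$, the vector
\[
\frac{Lu_t}{\cos\gamma}+h\,|z_t|^2\,\frac{\tan\gamma}\gamma\,B(u_t)=u_t+hF(u_t)+\calO(T^3h^2).
\]
The map $\chi\mapsto\Pi_{\mathcal U}\chi\ket0/\bra0\chi\ket0$ is $\calO(1)$-Lipschitz on states with $\bra0\chi\ket0\ge1/2$, and $\alpha_{t+1}\ge\sqrt h$. Hence
\[
u_{t+1}=u_t+hF(u_t)+\xi_t,\qquad\|\xi_t\|=\calO\bigl(T^3h^2+\eta_t/\sqrt h\bigr).
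\]
The same holds at earlier times, so $\sum_{s\le t}\|\xi_s\|\le R$ for some $R=\calO(T^4\sqrt h)$.

Because $B$ is real-valued, $y_{s+1}=(I+hA)y_s+\im\xi_s$. We have $y_0=0$, and the first $m$ powers of $I+hA$ have norm at most $e^{Th/2}\le2$. So $\|y_s\|\le2R$ for $s\le t+1$. The real parts satisfy
\[
x_{s+1}=x_s+hF(x_s)+hB(y_s)+\operatorname{Re}\xi_s .
\]
Their piecewise linear interpolation $x$ on $[0,(t+1)h]$ therefore has
\[
\int\|\dot x-F(x)\|=\calO(R+TR^2+Th)\le\eps .
\]
It is an $\eps$-solution, so $\|x_{t+1}\|\le1$ by hypothesis. Thus $\|u_{t+1}\|\le1+2R\le2$, which closes the induction.

At $t=m$, we find that $x_m$ is the endpoint of an $\eps$-solution on $[0,T]$. The final filter turns $\chi_m$ into $\ket{\widehat u_m}$ with probability at least $\alpha_m^2|z_m|^2\ge h$, so all $\ell$ attempts fail with probability at most $\delta/4$. The state $\ket{\widehat u_m}$ is within $\calO(R)\le\delta/4$ of $\ket{\widehat x_m}$. Averaging over trajectories proves the accuracy claim. The parameters $m$, $\ell$, and $n$ are polynomial in $T$, $1/\eps$, and $1/\delta$, which gives the stated cost.
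\end{proof}

\end{document}
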